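\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\A}{\mathcal A}
\newcommand{\dx}{\partial_\xi}

\begin{document}
\title{Settling Time of the Two Dimensional Viscous Burgers' Equation under Neumann Feedback on a Part of the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how long a Neumann feedback $\partial w/\partial n=-g(w)$ needs to reduce disturbances of large amplitude $M$ of a constant state of the two dimensional viscous Burgers' equation to unit size. The feedback acts on finitely many arcs, and the remaining boundary is insulated. The law $g$ is odd, nondecreasing, locally Lipschitz and at least linear near zero. The domain is smooth, and the height $h=(x_1+x_2)/\sqrt2$ has only critical points of finite order on its boundary. If the closed arcs contain all local extrema of $h$ on the closed domain, the settling time is bounded in $M$ exactly when $\int_1^\infty ds/(s g(s))$ converges. When this integral diverges, the time is asymptotic to an explicit constant times $\int_1^M ds/(s g(s))$. If an extremum is missed, then for every such $g$ the settling time is $\exp\big((\sqrt2D/\nu+o(1))M\big)$, where $\nu$ is the viscosity and $D>0$ is the depth of the deepest unactuated well of $h$ or $-h$.
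\end{abstract}

\noindent Keywords: viscous Burgers' equation, Neumann feedback, actuator placement, settling time, saturation, metastability\\
AMS subject classification: 35B40, 35K58, 93C20, 93D15

\section{Introduction}
Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary and let $\Gamma\subset\partial\Omega$. We study the closed loop system
\begin{align}
&w_t-\nu\Delta w+(w_d+w)(\nabla w\cdot\mathbf 1)=0\quad\text{in }\Omega\times(0,\infty),\label{p1}\\
&\frac{\partial w}{\partial n}=-g(w)\ \text{ on }\Gamma,\qquad \frac{\partial w}{\partial n}=0\ \text{ on }\partial\Omega\setminus\Gamma,\label{p2}\\
&w(0)=w_0\in L^\infty(\Omega),\label{p3}
\end{align}
where $\nu>0$, $\mathbf 1=(1,1)$ and $g$ is the feedback law. Thus $u=w_d+w$ solves the viscous Burgers' equation, and $w_d\in\mathbb R$ is the steady state to be reached.

In one dimension, linear laws were studied in \cite{BGS,LMT}, and globally stabilizing cubic laws were obtained from a Lyapunov functional in \cite{K,BK}. In two dimensions, local stabilization by Riccati based feedback is proved in \cite{TBR}. Kundu and Pani \cite{KP1} showed that the law
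\begin{equation}\label{cubic}
g(s)=\frac1\nu\Big(2(c_0+w_d)s+\frac{2}{9c_0}s^3\Big),\qquad c_0>0,\quad w_d\ge0,
\end{equation}
gives $\norm{w(t)}_{L^2}\le e^{-\alpha t}\norm{w_0}_{L^2}$ when $\Gamma=\partial\Omega$. Nonconstant steady states and fully discrete schemes were treated later in \cite{KP2,SK}. The role of the cubic term is to absorb the energy which convection carries through the boundary. For this reason the argument allows a Dirichlet condition off $\Gamma$ \cite[Remark 3.2]{KP1}, but not an insulated wall crossed by the flow. Such walls appear in \cite[Example 5.3]{KP1}, as a numerical experiment only.

This raises the question of where the actuator has to be placed on an insulated boundary, and how strong the law has to be. Every $\Gamma$ and $g$ considered below make all solutions converge to zero, so that convergence alone does not distinguish them. We therefore study the \emph{settling time}
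\[
T(M)=\inf\big\{t\ge0:\ \norm{w(t)}_{L^\infty}\le1\text{ whenever }\norm{w_0}_{L^\infty}\le M\big\}
\]
as $M\to\infty$. We know of no earlier study of this quantity for \eqref{p1}--\eqref{p3}.

The closest results concern linear operators with a large gradient drift. Extending work of Chen and Lou \cite{CL}, Peng, Zhang and Zhou \cite[Theorem 1]{PZZ} showed, for a nonnegative Robin coefficient, that the principal eigenvalue diverges exactly when every attracting extremum of the potential is a boundary point where this coefficient is positive. They impose nondegeneracy conditions and exclude extrema at the edge of the Robin part. Exponential time scales governed by the depth of a well are classical for linear diffusions \cite{FW,HKS}, and were obtained for solution dependent diffusion coefficients in \cite{FK,IS}. Exponentially slow convergence for the one dimensional Burgers' equation goes back to \cite{KK}. In our problem the drift is the unknown itself. It passes through all sizes between $M$ and $1$ and degenerates across shock layers, so that no single linear operator describes the evolution.

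Put $h(x)=(x_1+x_2)/\sqrt2$, call the local extremum points of $h$ on $\Ob$ the \emph{poles}, and set
\[
I(M)=\int_1^M\frac{ds}{s\,g(s)}.
\]
Under the assumptions (A1)--(A3) of Section 2 on $\Omega$, $\Gamma$ and $g$, we prove the following.
\begin{itemize}
\item Suppose that $\overline\Gamma$ contains all poles. Then $T$ is bounded if $I(\infty)<\infty$, and otherwise $T(M)\sim\kappa I(M)/\sqrt2$. Here $\kappa=2$ if some pole is an endpoint of $\Gamma$, and $\kappa=1$ if not (Theorem \ref{fast}).
\item Suppose that $\overline\Gamma$ misses a pole. Then $\log T(M)\sim\sqrt2DM/\nu$, where the depth $D>0$ depends only on $\Omega$ and $\Gamma$ (Theorem \ref{slow}).
\item Exponential stability in $L^\infty$, with constants independent of the data, holds if and only if $\overline\Gamma$ contains all poles. This criterion does not involve $g$ (Theorem \ref{char}).
\end{itemize}
For instance, a linear law on arbitrarily short arcs around the poles settles all initial data in one fixed time. The law \eqref{cubic}, applied everywhere except on a short arc around one pole, needs a time exponential in $M$.

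We write $\norm{\cdot}$ and $\norm{\cdot}_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, and $1_\Gamma$ for the indicator function of $\Gamma$. The generic positive constants $c,C$ never depend on the large parameters $M$, $m$, $\lambda$.

Section 2 contains the assumptions and the basic barriers. Sections 3 and 4 treat the two regimes, and Section 5 gives concluding remarks.

\section{Preliminaries and problem formulation}
Let $\xi=\mathbf 1/\sqrt2=\nabla h$ and $\dx=\xi\cdot\nabla$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\partial\Omega$ is $C^\infty$, and at each critical point of $h|_{\partial\Omega}$ some higher derivative with respect to arc length is nonzero.
\item[(A2)] $\Gamma\neq\emptyset$ has finitely many components and is the interior, relative to $\partial\Omega$, of its closure.
\item[(A3)] $g$ is odd, nondecreasing and locally Lipschitz, and $\liminf_{s\downarrow0}g(s)/s>0$.
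\end{itemize}
Condition (A1) holds if $\partial\Omega$ is real analytic or has nowhere vanishing curvature. It implies that the set $Z$ of critical points of $h|_{\partial\Omega}$ is finite. The poles belong to $Z$ and are strict extrema. The local minima, where $n=-\xi$, are called \emph{lower poles}. The \emph{depth} is
\begin{equation}\label{depth}
D=\max\{D_+,D_-\},\qquad D_\pm=\sup_{x\in\Ob}\ \inf_{\mathcal C}\ \max_{x'\in\mathcal C}\ \pm\big(h(x')-h(x)\big),
\end{equation}
where $\mathcal C$ ranges over the paths in $\Ob$ from $x$ to $\Gamma$.

A \emph{well} at a level $H\notin h(Z)$ is a connected component $U$ of $\{x\in\Ob:h(x)<H\}$. The line $h=H$ is transversal to $\partial\Omega$, so $U\cap\Omega$ is a Lipschitz domain. If $[H',H]\cap h(Z)=\emptyset$, then $U\cap\{h<H'\}$ is again a well, as one sees by flowing along a field which is tangent to $\partial\Omega$ and decreases $h$. Every neighbourhood of a lower pole contains a well around it. Hence $D_+>0$ if a lower pole lies outside $\overline\Gamma$.

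The substitution
\begin{equation}\label{scale}
\tilde w(x,t)=\frac{\sqrt2}{\nu}\,w\Big(x,\frac t\nu\Big),\qquad \tilde w_d=\frac{\sqrt2}\nu w_d,\qquad \tilde g(s)=\frac{\sqrt2}\nu\, g\Big(\frac{\nu s}{\sqrt2}\Big)
\end{equation}
preserves (A3). Dropping tildes and writing $\A_b=-\Delta+b\,\dx$, we arrive at
\begin{equation}\label{norm}
N(w):=w_t+\A_{w_d+w}\,w=0\ \text{ in }\Omega,\qquad \partial_nw+1_\Gamma\, g(w)=0\ \text{ on }\partial\Omega.
\end{equation}
\emph{All lemmas refer to \eqref{norm}, and all theorems to \eqref{p1}--\eqref{p3}.}

Solutions are bounded weak solutions with $w\in L^2(0,t;H^1)$ and $w_t\in L^2(0,t;(H^1)')$ for all $t$. To construct one, truncate $w$ at $\pm\norm{w_0}_\infty$ in the drift and in $g$, and use the Galerkin method. Testing with $(\pm w-\norm{w_0}_\infty)_+$ shows that the truncation is inactive.

\begin{lemma}\label{comp}
Solutions with ordered initial data stay ordered. Moreover, let $w$ be a solution and let $W$ be $C^2$ in $x$ and $C^1$ in $t\in[0,t_1]$, up to the boundary.
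\begin{itemize}
\item[(i)] If $W(0)\ge w_0$, and if $N(W)\ge0$ and $\partial_nW+1_\Gamma g(W)\ge0$ wherever $W<w$, then $w\le W$.
\item[(ii)] Let $w\ge0$, and let $W$ be defined on the closure of a well $U$ at level $H$ and be negative near $h=H$. If $W(0)\le w_0$, and if $N(W)\le0$ and $\partial_nW+1_\Gamma g(W)\le0$ wherever $W>0$, then $W\le w$ in $U$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), test the difference of the two relations with $z=(w-W)_+$. The term containing $g$ has a favourable sign. With $j(s)=w_ds+s^2/2$, an integration by parts gives
\[
\frac12\frac d{dt}\norm z^2+\norm{\nabla z}^2\le-\int_\Omega z\,\dx\big(j(w)-j(W)\big)\le C\norm z\norm{\nabla z}+C\norm z_{L^2(\partial\Omega)}^2\le\norm{\nabla z}^2+C\norm z^2 .
\]
Hence $z=0$. The same argument applies to two solutions. For (ii), use $(W-w)_+$, extended by zero outside $U$.
\end{proof}
In particular, solutions are unique and $\norm{w(t)}_\infty$ is nonincreasing. The next lemma provides barriers which work for a whole range of drifts. For the linear elliptic theory used here and below, see \cite{GT,L}.

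\begin{lemma}\label{bell}
Let $\lambda,K\ge0$. Let $a$ on $\partial\Omega$ and $q,f$ on $\Ob$ be smooth and nonnegative, with $f\not\equiv0$ and $(a,q)\not\equiv(0,0)$. Then there is a positive $V\in C^2(\Ob)$ with
\begin{equation}\label{V}
\A_\lambda V-K|\dx V|+qV=f\ \text{ in }\Omega,\qquad\partial_nV+aV=0\ \text{ on }\partial\Omega.
\end{equation}
In particular, $\A_bV\ge f-qV$ whenever $|b-\lambda|\le K$, with equality for $b=\lambda-K\operatorname{sgn}\dx V$.
\end{lemma}
\begin{proof}
Let $\mathcal Sv$ solve $(\A_\lambda+q)\mathcal Sv=f+K|\dx v|$ with the given boundary condition. By $W^{2,p}$ estimates, $\mathcal S$ is continuous and compact on $C^1(\Ob)$. Suppose that the solutions of $v=\theta\mathcal Sv$, $0\le\theta\le1$, were unbounded. After normalization, a subsequence would converge to a nonzero solution of a homogeneous linear problem with bounded drift. This contradicts the strong maximum principle and Hopf's lemma. The Leray--Schauder theorem now gives a fixed point. It is $C^2$ by Schauder theory and positive by the maximum principle.
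\end{proof}

The change $(w,w_d,\xi)\to(-w,-w_d,-\xi)$ preserves \eqref{norm}. It exchanges the two kinds of poles, as well as $D_+$ and $D_-$. We refer to it as the \emph{symmetry}.

\begin{lemma}\label{semi}
For every $R>0$ there are $C_R,\alpha_R>0$ such that $\norm{w(t)}_\infty\le C_Re^{-\alpha_Rt}\norm{w_0}_\infty$ whenever $\norm{w_0}_\infty\le R$.
\end{lemma}
\begin{proof}
Choose $k>0$ with $g(s)\ge ks$ on $[0,R]$. Apply Lemma \ref{bell} with $\lambda=0$, $K=|w_d|+R$, $q=0$, $f=1$ and $0\not\equiv a\le k1_\Gamma$. Then $W=\norm{w_0}_\infty e^{-t/\max V}V/\min V$ satisfies the hypotheses of Lemma \ref{comp}(i). The symmetry gives the lower bound.
\end{proof}

Thus a change of the threshold $1$ in the definition of $T$ changes $T$ by a bounded amount. Under \eqref{scale}, with $\tilde M=\sqrt2M/\nu$, it follows that
\begin{equation}\label{back}
T(M)=\nu^{-1}\tilde T(\tilde M)+O(1),\qquad \tilde I(\tilde M)=\frac{\nu}{\sqrt2}I(M)+O(1).
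\end{equation}
Let $w^M\ge0$ be the solution of \eqref{norm} with $w_0\equiv M$, and let $T_+(M)$ be the first time at which $w^M\le1$. Define $T_-(M)$ likewise from $w_0\equiv-M$. By comparison, the settling time of \eqref{norm} is $\max\{T_+,T_-\}$. By the symmetry, it suffices to estimate $T_+$.

We next modify $h$ so that it satisfies the Neumann condition. Near $\partial\Omega$, let $d$ be the distance to $\partial\Omega$, let $n=-\nabla d$, let $\tau$ be a unit field orthogonal to $n$, and write $\xi=\xi_nn+\xi_\tau\tau$.

\begin{lemma}\label{psi}
For every $\sigma>0$ there is $\psi\in C^2(\Ob)$ such that
\[
|\psi-h|\le\sigma,\qquad\partial_n\psi=0\text{ on }\partial\Omega,\qquad|\nabla\psi|^2\le2\dx\psi,\qquad\dx\psi>0\text{ on }\Ob\setminus Z,
\]
and $\dx\psi\ge c(d+\xi_\tau^2)$ near $\partial\Omega$.
\end{lemma}
\begin{proof}
For small $\delta>0$, put $\chi(d)=\frac\delta4(1-d/\delta)_+^4$ and $\psi=h-\chi(d)\xi_n$. Since $\nabla\xi_n=(\operatorname{div}n)\xi_\tau\tau$, we have for $d<\delta$
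\[
\nabla\psi=(1+\chi')\,\xi_n\,n+(1-\chi\operatorname{div}n)\,\xi_\tau\,\tau .
\]
The factor $1+\chi'$ lies in $[d/\delta,1]$ and vanishes on $\partial\Omega$, and the other factor lies in $[\frac12,2]$. For $d\geq\delta$ we have $\psi=h$. As $Z=\{d=0,\ \xi_\tau=0\}$, all the assertions follow.
\end{proof}

Both lower bounds for $T_+$ use a shock profile which seals off a well. Let $U$ be a well at level $H$, let $\sigma>0$ satisfy $[H-200\sigma,H]\cap h(Z)=\emptyset$, and take $\psi$ for this $\sigma$. Put $H_*=H-100\sigma$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ below $H_*-\sigma$ and to $1$ above $H_*+\sigma$. For $\ell\in[H-4\sigma,H-3\sigma]$, define on $\overline U$
\begin{equation}\label{P}
P_{m,\ell}=m-\frac{2m}3\,\zeta(\psi)\Big(1-\tanh\frac{m(\ell-\psi)}{12}\Big).
\end{equation}

\begin{lemma}\label{front}
For large $m$, uniformly in $\ell$, the function $P=P_{m,\ell}$ satisfies $P\le m$ and $\partial_nP=0$. It equals $m$ for $h\le H_*-2\sigma$ and is negative for $h\ge H-\sigma$. At every point where $P>0$, and for every $b\ge w_d+\max\{0,P-m/12\}$, there holds
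\begin{equation}\label{Pineq}
\A_bP\le-m(m-P)+e^{-11\sigma m}\,1_{\{|h-H_*|\le2\sigma\}} .
\end{equation}
\end{lemma}
\begin{proof}
Only \eqref{Pineq} needs a proof, and only for $h\ge H_*-2\sigma$, where $|\nabla\psi|\ge\dx\psi\ge c$. Let $z$ be the hyperbolic tangent in \eqref{P} and let $Q=m(1+2z)/3$, so that $m-P=\zeta(\psi)(m-Q)$. Differentiation gives
\[
\A_bQ=\frac m{12}(1+z)(m-Q)\Big[\frac m6z|\nabla\psi|^2+\Delta\psi-b\,\dx\psi\Big].
\]
If $z\ge-\frac14$, use $b\ge w_d+\frac m4+\frac{2m}3z$ and $|\nabla\psi|^2\le2\dx\psi$ to bound the bracket by $C-\frac m{12}\dx\psi$. If $z\le-\frac14$, use $b\ge w_d$ to bound it by $C-\frac m{24}|\nabla\psi|^2$. For large $m$, $P>0$ implies $z>-\frac12$, and therefore $\A_bQ\le-m(m-Q)$. Finally,
\[
\A_bP=\zeta(\psi)\A_bQ-b(m-Q)\zeta'(\psi)\dx\psi+(m-Q)\Delta\zeta(\psi)-2\nabla\zeta(\psi)\cdot\nabla Q .
\]
The last three terms vanish unless $|\psi-H_*|\le\sigma$. There $b>0$ and $\ell-\psi\ge95\sigma$, so their sum is at most $Cm^2e^{-95\sigma m/6}\le e^{-11\sigma m}$.
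\end{proof}

\section{Stabilization results when every pole is actuated}
In this section, all poles lie in $\overline\Gamma$. The following formal computation explains the result. At a lower pole in $\Gamma$, the boundary condition reads $\dx w=g(w)$. For large $w$, equation \eqref{norm} then suggests $w_t\approx-w\,g(w)$, which leads to $I(M)$. To justify this, we construct a corrector near each point of $Z$.

Near $p\in Z$ use coordinates $(y,d)$, where $y$ is the signed arc length from $p$ to the nearest boundary point and increases in the direction $\tau$. Let $h_0(y)$ be the height of that boundary point. Then
\[
\nabla y=(1+O(d))\,\tau,\qquad\xi_\tau=h_0'(y)\sim c_py^k\quad(y\to0),
\]
with $c_p\ne0$ and $k=k(p)\ge1$. Choose $y_0$ so small that the sets $B_p=\{|y|\le y_0,\ d\le y_0\}$ are disjoint, contain no endpoint of $\Gamma$ other than possibly $p$, and satisfy $c|y|^k\le|h_0'|\le\frac12$. For large $\lambda$, put
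\[
r=\lambda^{-1/(k+1)},\qquad\gamma=\frac1{4(1+\max_Zk)},\qquad\text{so that}\quad\lambda^{-1/2}\le r\le\lambda^{-4\gamma}.
\]
If $p$ is a lower pole, let $\mu_1:\mathbb R\to[0,1]$ be smooth with $\mu_1'=0$ outside $[-1,1]$, and set
\[
\mu(y)=\mu_1(y/r),\qquad\bar\mu=\int_{-y_0}^{y_0}\mu\, e^{-\lambda h_0}dy\Big/\int_{-y_0}^{y_0}e^{-\lambda h_0}dy.
\]
At the other points of $Z$, set $\mu=0$ and $\bar\mu=1$.

\begin{lemma}\label{corr}
There is $\phi_p\in C^2(B_p)$ with $\partial_n\phi_p\ge-\mu$, with equality if $p$ is a lower pole, such that $|\phi_p|+|\nabla\phi_p|\le C_1\lambda r$ and
\begin{equation}\label{correst}
\big|\lambda^{-1}\A_b\phi_p-\bar\mu\big|\le C\,|b/\lambda-1|+C_1(d+\xi_\tau^2+r)\qquad\text{for }|b|\le2\lambda .
\end{equation}
Here $C_1$ may depend on $\mu_1$, but $C$ does not.
\end{lemma}
\begin{proof}
If $n(p)=\xi$, take $\phi_p=h$. Otherwise $n(p)=-\xi$. Let $y_*$ maximize $h_0$ on $[-y_0,y_0]$, and define $\Theta$ by $\Theta(0)=0$ and
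\[
\Theta'(y)=\lambda\int_y^{y_*}\big(\bar\mu-\mu(s)\big)e^{-\lambda(h_0(s)-h_0(y))}ds .
\]
Then
\begin{equation}\label{ode}
-\lambda^{-1}\Theta''+h_0'\Theta'+\mu=\bar\mu .
\end{equation}
If $p$ is not a lower pole, $h_0$ increases on the way from $y$ to $y_*$. If it is, the definition of $\bar\mu$ allows us to replace $y_*$ by the endpoint on the same side as $y$, and the same is true. In the integral we therefore have
\[
h_0(s)-h_0(y)\ge c\Big|\int_y^s|t|^kdt\Big|\ge c|s-y|\big(|y|^k+|s-y|^k\big).
\]
It follows that $|\Theta'|\le C\min\{|y|^{-k},\lambda r\}$. Hence $|h_0'\Theta'|\le C$ and $|\Theta''|\le C\lambda$, with $C$ independent of $\mu_1$.

Now put $\phi_p=\Theta(y)+d\,\mu(y)$, so that $\partial_n\phi_p=-\mu$. Note that $|\mu'|\le C_1/r\le C_1\lambda r$, $|\mu''|\le C_1\lambda$, $|h_0'\mu'|\le C_1$ and $\dx d=1+O(\xi_\tau^2)$. These give the bound on $|\phi_p|+|\nabla\phi_p|$, as well as
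\[
\lambda^{-1}\Delta\phi_p=\lambda^{-1}\Theta''+O(d+r),\qquad\dx\phi_p=h_0'\Theta'+\mu+O(d+\xi_\tau^2).
\]
Together with \eqref{ode} and $|h_0'\Theta'+\mu|\le C$, this proves \eqref{correst}.
\end{proof}

Let $\eta>0$ be small. In the rest of this section, $C$ is independent of $\eta$, while the meaning of ``large'' depends on $\eta$. At a lower pole $p\in\Gamma$, put $\vartheta_p=1$ and $\mu_1\equiv1$. At a lower pole which is an endpoint of $\Gamma$, put $\vartheta_p=\frac12$ and orient $y$ so that $\Gamma$ is locally $\{y>0\}$. Let $\mu_1$ rise from $0$ to $1$, either on $[0,\eta]$, so that $\mu\le1_\Gamma$, or on $[-\eta,0]$, so that $\mu\ge1_\Gamma$. The substitution $y=rs$ shows that $\bar\mu$ tends to the mean of $\mu_1$ with respect to the even weight $\exp(-c_ps^{k+1}/(k+1))$. In every case,
\begin{equation}\label{half}
|\bar\mu-\vartheta_p|\le C\eta\qquad\text{for large }\lambda.
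\end{equation}
Let $\vartheta$ be the minimum of $\vartheta_p$ over the lower poles.

\begin{lemma}\label{up}
If $m_0$ is large, $M\ge m_0$ and $w_0\le M$, then $w(t)\le m_0$ for
\[
t\ge\frac1{\vartheta-C\eta}\int_{m_0/2}^M\frac{ds}{s\,g(s)}+Cm_0^{-\gamma}.
\]
\end{lemma}
\begin{proof}
Take $\mu\le1_\Gamma$, and take $\psi$ from Lemma \ref{psi} with $\sigma=1$. Let $0\le\zeta_p\le1$ be fixed smooth cutoffs supported in $B_p$, equal to $1$ near $p$, with $\partial_n\zeta_p=0$. Set
\[
\phi=\sum_{p\in Z}\zeta_p\phi_p+\lambda^{1-3\gamma}\psi+\text{const},\qquad\min\phi=0 .
\]
For large $\lambda$, we have $\phi\le\lambda^{1-2\gamma}$ and $\partial_n\phi\ge-1_\Gamma$. Let $|b-\lambda|\le2\eta\lambda$. The contribution of $\psi$ to $\lambda^{-1}\A_b\phi$ is at least $\frac12\lambda^{1-3\gamma}\dx\psi-C\lambda^{-3\gamma}$. In a neighbourhood of $p$ where $\zeta_p=1$, the first of these terms absorbs the error $C_1(d+\xi_\tau^2)$ in \eqref{correst}. Outside these neighbourhoods $\dx\psi\ge c$, while the correctors contribute only $O(\lambda^{1-4\gamma})$. Hence, by \eqref{half},
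\begin{equation}\label{phi}
\A_b\phi\ge\vartheta'\lambda\ \text{ in }\Omega,\qquad\vartheta':=\vartheta-C\eta .
\end{equation}

Suppose now that $w\le m$ at some time, which we relabel as $0$, with $m$ large. Take $\lambda=m$, $G=\min\{g(e^{-2\eta}m),m^\gamma\}$ and
\[
W=m+G\phi-\vartheta'Gm\,t,\qquad0\le t\le t_1:=\frac\eta{\vartheta'G}.
\]
Then $e^{-2\eta}m\le(1-\eta)m\le W\le m+m^{1-\gamma}$. Thus \eqref{phi} applies with $b=w_d+W$ and gives $N(W)\ge0$. Also $\partial_nW\ge-G1_\Gamma\ge-1_\Gamma g(W)$. By Lemma \ref{comp},
\[
w(t_1)\le(1-\eta)m+m^{1-\gamma}\le e^{-\eta}m .
\]
Since $g$ is nondecreasing,
\[
\vartheta't_1\le\int_{e^{-3\eta}m}^{e^{-2\eta}m}\frac{ds}{s\,g(s)}+\eta m^{-\gamma}.
\]
Summing over those $m=e^{-j\eta}M$, $j\ge0$, which exceed $m_0$ proves the lemma.
\end{proof}

\begin{lemma}\label{low}
There is $C_\eta$ such that $T_+(M)\ge\dfrac{1-\eta}{\vartheta+C\eta}\,I(M)-C_\eta$ for $M\ge1$.
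\end{lemma}
\begin{proof}
Let $p$ be a lower pole with $\vartheta_p=\vartheta$, and take $\mu\ge1_\Gamma$. Choose a well $U\subset B_p$ around $p$ so small that $C_1(d+\xi_\tau^2)\le\eta$ in $U$, and form the profiles \eqref{P}. Write $w=w^M$. We claim that, for large $m$, if $w\ge P_{m,\ell}$ in $U$ at some time, then
\begin{equation}\label{step}
w\ge P_{e^{-\eta}m,\ \ell-m^{-1/2}}\ \text{ in }U\quad\text{after a further time}\quad t_1\ge\frac{\eta(1-\eta)}{\vartheta''}\Big(\frac1{g(m)}-m^{-\gamma}\Big),
\end{equation}
where $\vartheta''=\vartheta+C'\eta$ and $C'$ is a large constant.

First let $G:=g(m)\le m^\gamma$. With $\lambda=m$ and $P=P_{m,\ell}$, put
\[
W=P+G\big(\phi_p-\max\phi_p\big)-\vartheta''Gm\,t,\qquad0\le t\le t_1:=\frac{\eta(1-\eta)}{\vartheta''G}.
\]
Then
\[
0\le P-W\le\eta(1-\eta)m+m^{1-\gamma}\le(1-e^{-\eta})m-1\le m/12 .
\]
Where $W>0$, the drift $b=w_d+W$ is admissible in Lemma \ref{front} and satisfies $|b-m|\le m-P+2\eta m$. From \eqref{Pineq}, \eqref{correst} and \eqref{half}, we obtain there
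\[
N(W)\le-m(m-P)+1+CG(m-P)+(\vartheta+C\eta)Gm-\vartheta''Gm\le0,
\]
because $g(1)\le G\le m^\gamma$. On the boundary, $\partial_nW+1_\Gamma g(W)\le G(1_\Gamma-\mu)\le0$. Lemma \ref{comp}(ii) yields
\begin{equation}\label{after}
w(t_1)\ge P-(1-e^{-\eta})m+1\quad\text{in }U.
\end{equation}
If $g(m)>m^\gamma$, then \eqref{after} holds trivially with $t_1=0$, and this value satisfies the bound in \eqref{step}.

Where $\psi\le\ell-\frac12m^{-1/2}$, we have $P\ge m-1$, and hence $w(t_1)\ge e^{-\eta}m$. In the rest of $U$, the new profile in \eqref{step} is negative, while $w\ge0$. This proves the claim.

Start with $m=M$ and $\ell=H-3\sigma$, and iterate while $m>m_0$. Here $m_0$ is independent of $M$, and is so large that the claim applies, that $e^{-\eta}m_0>1$, and that the geometric sum of the shifts $m^{-1/2}$ is at most $\sigma$. After the last step, we still have $w>1$ near $p$. Since $\eta/g(m)\ge\int_m^{e^\eta m}ds/(s g(s))$, adding the times in \eqref{step} gives the result.
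\end{proof}

\begin{theorem}\label{fast}
Assume (A1)--(A3), and let every pole lie in $\overline\Gamma$. If $I(\infty)<\infty$, then $\sup_MT(M)<\infty$. If $I(\infty)=\infty$, then
\[
\lim_{M\to\infty}\frac{T(M)}{I(M)}=\frac\kappa{\sqrt2},\qquad
\kappa=\begin{cases}1&\text{if every pole lies in }\Gamma,\\2&\text{if some pole is an endpoint of }\Gamma.\end{cases}
\]
\end{theorem}
\begin{proof}
For \eqref{norm}, Lemmas \ref{up} and \ref{semi} give $T_+(M)\le I(M)/(\vartheta-C\eta)+C_\eta$. Thus $T_+$ is bounded if $I(\infty)<\infty$. Otherwise, Lemma \ref{low} and $\eta\to0$ give $T_+(M)/I(M)\to1/\vartheta$. Use the symmetry for $T_-$, and return to the original variables by \eqref{back}.
\end{proof}

\begin{remark}
For a saturated law, with $g(s)=\bar v$ for large $s$, and with all poles in $\Gamma$, the theorem gives $T(M)\sim\log M/(\sqrt2\,\bar v)$. To leading order, no control with $|\partial_nw|\le\bar v$ does better, even if it acts on all of $\partial\Omega$. Indeed, in the variables of \eqref{norm}, take $\chi$ from the proof of Lemma \ref{psi} and put $W=m(t)-\bar v\chi(d)$, where $m'=-\bar v(m+C)$ and $m(0)=M$. Then $\partial_nW=-\bar v$ and $|\nabla W|\le\bar v$, so that $N(W)\le0$ while $m\ge0$, if $C$ is large. As in Lemma \ref{comp}, every controlled solution starting from $M$ stays above $W$. In the original variables, it needs a time at least $\log M/(\sqrt2\,\bar v)-C$.
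\end{remark}

\section{Stabilization results when a pole is missed}
In this section, the position of $\Gamma$ is arbitrary. We compare $w$ with solutions of \eqref{V}, where $K=|w_d|+2$ and $\lambda$ is large. These solve linear equations with drift $\lambda+\beta$, and all that we know about $\beta$ is that it is measurable and $|\beta|\le K$. The main point is that such a perturbation has no effect on the exponential scale.

By \cite{DV}, there is $\rho\in H^1(\Omega)$, positive almost everywhere and unique up to a factor, with
\begin{equation}\label{rho}
\int_\Omega\big(\nabla\rho+(\lambda+\beta)\rho\,\xi\big)\cdot\nabla\varphi\,dx=0\qquad\forall\varphi\in H^1(\Omega).
\end{equation}
Flatten the boundary, reflect, and apply the De Giorgi--Moser estimates on discs of radius comparable to $1/\lambda$. This shows that $\rho$ is continuous and positive on $\Ob$. A chain of Harnack inequalities gives
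\begin{equation}\label{harn}
|\log\rho(x)-\log\rho(x')|\le C(1+\lambda|x-x'|).
\end{equation}
From \eqref{rho}, we also obtain
\begin{equation}\label{green}
\int_\Omega\rho\,\A_{\lambda+\beta}v=-\int_{\partial\Omega}\rho\,\partial_nv\qquad\forall v\in C^2(\Ob).
\end{equation}
Finally, let $V$ solve \eqref{V} with $a$ fixed and $q,f\le1$. After dilation by $\lambda$, the local $W^{2,p}$ estimate yields
\begin{equation}\label{loc}
V(x)+\lambda^{-1}|\nabla V(x)|\le C\big(1+\lambda\norm V_{L^2(\Omega\cap B(x,1/\lambda))}\big),\qquad x\in\Ob .
\end{equation}

\begin{lemma}\label{gibbs}
With a suitable normalization, $\rho=e^{-\lambda h+o(\lambda)}$ as $\lambda\to\infty$, uniformly on $\Ob$ and uniformly in $|\beta|\le K$.
\end{lemma}
\begin{proof}
We show that the oscillation of $F=\log\rho+\lambda h$ is $o(\lambda)$. Fix a value $s=F(x_0)$. Let $\omega(t)=e^{-\sqrt\lambda|t-s|}$, and let $\pi$ be the probability measure on $\Omega$ proportional to $\omega(F)e^{-\lambda h}dx$.

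The vector field in \eqref{rho} equals $e^Fe^{-\lambda h}(\nabla F+\beta\xi)$. Choose $\varphi=\Phi(F)$ with $\Phi'(t)=e^{-t}\omega(t)$ to obtain $\int(|\nabla F|^2+\beta\,\dx F)\,d\pi=0$. Hence $\int|\nabla F|^2d\pi\le K^2$. Next take $\psi$ from Lemma \ref{psi} with $\sigma=1$, and apply the divergence theorem to $\omega(F)e^{-\lambda h}\nabla\psi$. Since $\partial_n\psi=0$,
\[
\lambda\int\dx\psi\,d\pi\le\int\big(\Delta\psi+\sqrt\lambda\,|\nabla F||\nabla\psi|\big)d\pi\le C\sqrt\lambda .
\]
By \eqref{harn}, $|F-s|\le C$ on $\Omega\cap B(x_0,1/\lambda)$, so that $\int_\Omega\omega(F)e^{-\lambda h}dx\ge e^{-C\lambda}$. Therefore the set $\{|F-s|\le C'\sqrt\lambda\}$ has $\pi$-measure at least $\frac12$ if $C'$ is large. As $\dx\psi\ge0$, this set contains a point $x$ with $\dx\psi(x)\le C/\sqrt\lambda$.

The continuous function $\dx\psi$ vanishes only on $Z$, so $\operatorname{dist}(x,Z)=o(1)$. By \eqref{harn}, $s$ lies within $o(\lambda)$ of $F(Z)$, uniformly in $s$ and $\beta$. Thus the interval $F(\Ob)$ is covered by $\#Z$ intervals of length $o(\lambda)$.
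\end{proof}

\begin{lemma}\label{expup}
There holds $\limsup_{M\to\infty}M^{-1}\log T_+(M)\le D_+$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and a smooth $a$ with $0\le a\le g(1)$ and $\{a>0\}=\Gamma$. Let $V$ solve \eqref{V} with $q=0$ and $f=1$, and let $\rho$ correspond to $\beta=-K\operatorname{sgn}\dx V$.

For $x\in\Ob$, take the well $U_x$ containing $x$ at some level strictly between $h(x)+D_+$ and $h(x)+D_++\eta$. It meets $\Gamma$ by \eqref{depth}. Hence Friedrichs's inequality
\[
\int_{U_x}\varphi^2\le C_x\Big(\int_{U_x}|\nabla\varphi|^2+\int_{U_x\cap\partial\Omega}a\varphi^2\Big)
\]
holds for $\varphi\in H^1(\Omega)$. Finitely many of the sets $U_x\cap\{h>h(x)-\eta\}$ cover $\Ob$. By Lemma \ref{gibbs}, it follows for large $\lambda$ that
\begin{equation}\label{fried}
\int_\Omega\varphi^2\rho\le E\Big(\int_\Omega|\nabla\varphi|^2\rho+\int_{\partial\Omega}a\varphi^2\rho\Big),\qquad E=e^{\lambda(D_++3\eta)} .
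\end{equation}
Choose $v=V^{2\lambda}$ in \eqref{green} and $\varphi=V^\lambda$ in \eqref{fried} to obtain
\[
\int_\Omega V^{2\lambda-1}\rho=\frac{2\lambda-1}{\lambda^2}\int_\Omega|\nabla V^\lambda|^2\rho+\int_{\partial\Omega}aV^{2\lambda}\rho\ge\frac1{\lambda E}\int_\Omega V^{2\lambda}\rho .
\]
By H\"older's inequality, the $L^{2\lambda}$ norm of $V$ with respect to the probability density $\rho/\int\rho$ is at most $\lambda E$. This density is at least $e^{-C\lambda}$, and so $\norm V\le C\lambda E$. Now \eqref{loc} gives $V\le\Lambda:=e^{\lambda(D_++4\eta)}$.

Suppose that $w\le m$ at time $0$, with $m$ large. Take $\lambda=m$ and $W=m+(V-t)/\Lambda$ for $0\le t\le2\Lambda$. Then $|w_d+W-\lambda|\le K$, so $N(W)\ge0$ by Lemma \ref{bell}. Moreover $\partial_nW\ge-a\ge-1_\Gamma g(W)$. Hence $w(2\Lambda)\le m-1$. Iterating and using Lemma \ref{semi}, we arrive at $T_+(M)\le2Me^{M(D_++4\eta)}+C_\eta$.
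\end{proof}

\begin{lemma}\label{explow}
Let $0<2\eta<D_+$. There is a disc $B\subset\Omega$ such that, for all large $M$,
\[
w^M\ge M-2\quad\text{in }B\quad\text{for }0\le t\le e^{M(D_+-2\eta)} .
\]
\end{lemma}
\begin{proof}
By \eqref{depth}, there are a well $U$ at a level $H$ with $U\cap\Gamma=\emptyset$, and a point $x_0\in U\cap\Omega$, such that $H-h(x_0)>D_+-\eta$. Take $\sigma$ so small that Lemma \ref{front} applies and $B(x_0,2\sigma)\subset U\cap\Omega\cap\{h<H-200\sigma\}$. Put
\[
B=B(x_0,\sigma),\qquad S=U\cap\{|h-H_*|\le3\sigma\},\qquad U'=U\cap\{h<H_*+4\sigma\}.
\]
Choose smooth $q,f$ with values in $[0,1]$, where $q\not\equiv0$ is supported in $B$, and $f$ is supported in $S$ and equals $1$ on $U\cap\{|h-H_*|\le2\sigma\}$. Let $V$ solve \eqref{V} with $a=0$ and $\lambda=M$, and take the corresponding $\rho$. We shall use $V$ to remove the error term in \eqref{Pineq}, at the price of a new error in $B$. This requires two estimates.

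First, the choice $v=V^2$ in \eqref{green} gives $\int(|\nabla V|^2+qV^2)\rho=\int fV\rho$. The well $U'$ contains $B$ and $S$. Poincar\'e's inequality in $U'$ and Lemma \ref{gibbs} imply
\[
\norm V_{L^2(U')}^2\le C\int_{U'}\big(|\nabla V|^2+qV^2\big)\le e^{8\sigma M}\norm V_{L^2(U')} .
\]
By \eqref{loc}, $V\le e^{9\sigma M}$ on $S$. Outside $S$ we have $\A_{\lambda+\beta}V\le0$, and $\partial_nV=0$. By the strong maximum principle and Hopf's lemma, $V$ attains its maximum on $S$. A second use of \eqref{loc} gives
\begin{equation}\label{V1}
V+|\nabla V|\le e^{10\sigma M}\quad\text{on }\Ob .
\end{equation}

Second, the choice $v=V$ gives $\int qV\rho=\int f\rho$. By Lemma \ref{gibbs}, $\inf_BV\le e^{-M(H-h(x_0)-105\sigma)}$. In $B(x_0,2\sigma)$, the function $V$ is a positive solution of a homogeneous equation. Harnack's inequality on discs of radius $1/M$ gives $\sup_BV\le e^{C_0\sigma M}\inf_BV$ for large $M$, with an absolute constant $C_0$. We may assume that $(105+C_0)\sigma\le\eta$, and then
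\begin{equation}\label{V2}
qV\le\varepsilon:=e^{-M(D_+-2\eta)}\quad\text{on }\Ob .
\end{equation}

With $P=P_{M,H-3\sigma}$, define on $\overline U$
\[
W=P-e^{-10\sigma M}V-\varepsilon t,\qquad0\le t\le1/\varepsilon .
\]
Then $0\le P-W\le2$. For $b=w_d+W$, the number $b+(M-P)$ is within $K$ of $\lambda$. Lemma \ref{bell} therefore gives $\A_bV\ge f-qV-(M-P)|\nabla V|$. Where $W>0$, it follows from \eqref{Pineq}, \eqref{V1} and \eqref{V2} that
\[
N(W)\le-M(M-P)+\big(e^{-11\sigma M}-e^{-10\sigma M}\big)f+qV+(M-P)-\varepsilon\le0 .
\]
Also $\partial_nW=0$, and $U$ does not meet $\Gamma$. Hence $w^M\ge W$ by Lemma \ref{comp}(ii). Since $P=M$ in $B$, the lemma follows.
\end{proof}

\begin{theorem}\label{slow}
Assume (A1)--(A3), and let some pole lie outside $\overline\Gamma$. Then $D>0$ and
\[
\lim_{M\to\infty}\frac{\log T(M)}M=\frac{\sqrt2\,D}\nu .
\]
\end{theorem}
\begin{proof}
Positivity of $D$ was noted in Section 2, and by the symmetry we may assume $D=D_+$. Lemma \ref{expup} and its symmetric version bound $T_+$ and $T_-$ from above by $e^{(D+o(1))M}$. Lemma \ref{explow} gives the matching lower bound for $T_+$. Now apply \eqref{back}.
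\end{proof}

Combining the two regimes, we characterize stabilization with constants independent of the data.

\begin{theorem}\label{char}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] There are $C,\alpha>0$ with $\norm{w(t)}_\infty\le Ce^{-\alpha t}\norm{w_0}_\infty$ for all $t\geq0$ and $w_0\in L^\infty(\Omega)$ if and only if $\overline\Gamma$ contains every pole. If a pole is missed, the corresponding estimate in $L^2$ fails as well.
\item[(ii)] For every $t_0>0$ there are $C,\alpha>0$ with $\norm{w(t)}_\infty\le Ce^{-\alpha t}$ for all $t\ge t_0$ and $w_0\in L^\infty(\Omega)$ if and only if $\overline\Gamma$ contains every pole and $I(\infty)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
The statements are invariant under \eqref{scale}. Let $\overline\Gamma$ contain every pole. Apply Lemma \ref{up} with $m_0=M/2$, together with the symmetry. Since $g(s)\ge g(1)$ for $s\ge1$, the norm $\norm{w}_\infty$ is halved within a fixed time when it is large. Lemma \ref{semi} gives the same for the remaining data, and iteration proves the estimate in (i). If a pole is missed, Lemma \ref{explow} or its symmetric version excludes this estimate in both norms.

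For sufficiency in (ii), choose $m_0$ so large that the time in Lemma \ref{up} is at most $t_0$ for all $M$, and then use Lemma \ref{semi}. Conversely, the estimate in (ii) makes $T$ bounded, so that both conditions follow from Theorems \ref{slow} and \ref{fast}.
\end{proof}

\begin{example}
Let $\Omega$ be the unit disc, whose poles are $\pm\xi$. If $\Gamma$ consists of two arbitrarily short arcs centred at the poles, then $T$ is bounded for every linear law $g(s)=ks$, $k>0$. For a law with $g(s)=(\log s)^\theta$ at large $s$, it is bounded exactly when $\theta>1$, and $T(M)\sim(\log\log M)/\sqrt2$ when $\theta=1$. Now let $\Gamma$ be the whole circle except a closed arc of half angle $\omega_0\in(0,\pi)$ centred at $-\xi$. Then $D=1-\cos\omega_0$, and
\[
T(M)=\exp\Big(\big(\sqrt2\,(1-\cos\omega_0)+o(1)\big)\frac M\nu\Big)
\]
for every law satisfying (A3), including \eqref{cubic}.
\end{example}

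\section{Concluding Remarks}
Under (A1)--(A3), the position of the actuator relative to finitely many points decides whether large disturbances decay at a uniform exponential rate. If all these points are reached, even a bounded law gives such a rate, and the law \eqref{cubic} gives a bound at positive times which does not involve the initial data at all. If one of them is missed, no admissible law changes the exponent $\sqrt2D/\nu$ of the delay.

The proofs use the comparison principle and a constant target state. They do not cover corners, such as those of the square used in the experiments of \cite{KP1}, or boundary segments orthogonal to $\mathbf 1$. Finite element schemes need not satisfy a comparison principle, and we have not determined their settling time.

\end{document}
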